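# Horseshoe and spike-and-slab credible balls in high-dimensional regression: coverage without logarithmic inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study credible balls in high-dimensional linear regression under default hierarchical priors, including the horseshoe with a half-Cauchy global scale and the spike-and-slab prior with a Cauchy slab and a uniform weight. For designs with bounded sparse eigenvalues, we show that the posterior contracts at the oracle rate, and that under the excessive bias restriction its spread is of the same order. Ordinary credible balls, enlarged by a constant factor, are therefore confidence sets of oracle size, both for the mean response and for the coefficients. No beta-min condition and no logarithmic inflation is needed. Conversely, in the very sparse regime, no rate-optimal posterior that selects the true model consistently has this property, whatever the prior and the design.

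*Key words and phrases.* Coverage, credible ball, excessive bias restriction, horseshoe, oracle rate, spike and slab.

## 1. Introduction

A main reason for using a Bayesian method in the regression model

$$Y=X\theta+Z,\qquad Z\sim N_n(0,\mathrm I),\quad \theta\in\mathbb R^p, \tag{1.1}$$

is that the posterior reports its own uncertainty. When the sparsity of $\theta$ is unknown, this report cannot be correct everywhere, because no confidence set has both adaptive size and coverage at all parameters [Li [13], Baraud [1], Nickl and van de Geer [15]]. The accepted standard is that a credible ball, enlarged by a constant, should have optimal size and should cover all parameters outside an explicit deceptive set [Szabó et al. [20], Rousseau and Szabó [17]].

For $X=\mathrm I$ this standard is met by the horseshoe [van der Pas et al. [22]] and by empirical Bayes spike-and-slab posteriors with heavy-tailed slabs [Castillo and Szabó [7]]. The deceptive parameters are excluded by the excessive bias restriction (EBR); see also Belitser and Nurushev [3]. These proofs use the fact that the posterior is a product measure given the hyperparameter.

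For regression, Belitser and Ghosal [2] constructed balls of oracle size with coverage under EBR, for every design. However, if their posterior selects $k$ predictors, its credible radius is of order $\sqrt k$, while their confidence radius is of order $\sqrt{k\log(ep/k)}$. The logarithmic factor has to be inserted by the statistician. This leaves open whether a standard regression posterior has the right spread by itself.

We show that the default hierarchical priors do, provided that the sparse eigenvalues of the design are bounded. Write the squared oracle rate as $s\log p$. Under EBR, the posterior puts the global parameter at the level $s\sqrt{\log p}/p$. A posterior draw then contains of the order of $s$ spurious coefficients of size $\sqrt{\log p}$, at locations that change from draw to draw. These coefficients supply the missing logarithm. We also show that spurious mass is indispensable for every prior in the very sparse regime.

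The usual arguments for posterior contraction compare integrated likelihoods up to factors $e^{O(s\log p)}$. This is too coarse here, since changing the global parameter by a constant factor changes the marginal likelihood only by $e^{O(s)}$. Our main tool is a factorization of the regression posterior that is accurate to this finer order. It is obtained by exploring the coordinates of $\theta$ sequentially, until the unexplored part is almost orthogonal to the unexplained signal.

Section 2 contains the assumptions and the results. Section 3 discusses their scope and related work, and Section 4 gives the proofs.

## 2. Setup and main results

### 2.1. Notation and conventions

The noise level is known and is taken to be one. The columns $X_1,\dots,X_p$ of the deterministic matrix $X$ have unit length. We write $\|\cdot\|$ for the Euclidean norm, $B(y,\rho)$ for a closed ball, and $H_I$ for the projection onto the span of $(X_j,j\in I)$. Throughout, $\ell=\log p$, and limits are taken as $p\to\infty$.

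We use the oracle of [2]. Let $\operatorname{pen}(k)=k\log(ep/k)$. A $\tau$-oracle $I_o^\tau(\theta)$ is a nonempty set $I$ minimizing

$$r_\tau^2(I,\theta)=\|(\mathrm I-H_I)X\theta\|^2+\tau\operatorname{pen}(|I|).$$

For $\tau=1$ we denote the minimizer by $I_o$ and the minimum by $r^2(\theta)$. The number $r(\theta)$ is the *oracle rate*. If $\theta$ has $k\ge1$ nonzero coordinates, then $r^2(\theta)\le\operatorname{pen}(k)$.

**Definition 1** ([2]). The class $\Theta_{\rm eb}(t,\tau)$ consists of all $\theta$ such that $I=I_o^\tau(\theta)$ satisfies $\|(\mathrm I-H_I)X\theta\|^2\le t\operatorname{pen}(|I|)$.

### 2.2. Priors and designs

Fix constants $\Lambda\ge1$, $\phi\ge1$ and $\delta\in(0,1)$. Under the prior $\Pi$, a global parameter $w$ has a density $h$ on $(0,1]$ or $(0,\infty)$, and $\theta\mid w\sim\Pi_w=G_w^{\otimes p}$.

**(P1)** The law $G_w$ is symmetric and consists of a possible atom at zero and a density $g_w$ that is nonincreasing on $(0,\infty)$. For a function $g$ with $(1+a^2)^{-1}\le g(a)\le a^{-2}$,

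$$g_w(a)\le\Lambda wg(a)\quad(a\ne0),\qquad g_w(a)\ge\Lambda^{-1}wg(a)\quad(|a|\ge w).$$

**(P2)** With $h_0=\inf_{[1/p,1]}h$, we have $\sup h\le\Lambda h_0$ and $h_0\ge p^{-\Lambda}$.

The spike-and-slab prior $G_w=(1-w)\delta_0+w\,\mathrm{Cauchy}$ with uniform $w$ satisfies these conditions, with $g(a)=(1+a^2)^{-1}$. So does the version with the quasi-Cauchy slab of Johnstone and Silverman [11].

The horseshoe with global scale $w$ satisfies (P1) with $g(a)=a^{-2}$. Indeed, its standard density lies between constant multiples of $\log(1+4/a^2)$ and $\log(1+2/a^2)$ [Carvalho et al. [5], Theorem 1]. Condition (P2) allows an untruncated half-Cauchy hyperprior, with any scale between one and a fixed power of $p$.

On the design we impose the sparse Riesz condition [Zhang and Huang [23]].

**(D)** For an integer $d\le p^{1-\delta}$ and all $u$ with at most $d$ nonzero coordinates, $\phi^{-1}\|u\|^2\le\|Xu\|^2\le\phi\|u\|^2$.

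The constant $\phi$ need not be close to one. The true parameter ranges over

$$\Theta=\{\theta\in\mathbb R^p:\ r^2(\theta)\le d/\ell^7,\ \|X\theta\|\le p^\Lambda\},$$

whose elements need not be exactly sparse. For $\theta_0\in\Theta$ put

$$r=r(\theta_0),\qquad s=r^2/\ell\ge1,\qquad w_0=s\sqrt\ell/p.$$

In Theorems 1 and 2, the terms $o(1)$ are uniform over $\theta_0$, $n$, and all priors and designs satisfying these conditions.

### 2.3. Posterior contraction and spread

**Theorem 1** (Contraction and spread). *Assume* (P1), (P2) *and* (D). *There is $\tau_0=\tau_0(\Lambda,\phi,\delta)$ such that for all $t\ge0$ and $\epsilon\in(0,1)$ there is a constant $M$ with the following properties.*

(i) *For every $\theta_0\in\Theta$,*

$$P_{\theta_0}\big(\mathrm E(\|X\theta-X\theta_0\|^2\mid Y)>Mr^2\big)\le\epsilon^s+o(1).$$

(ii) *For every $\tau\ge\tau_0$ and $\theta_0\in\Theta\cap\Theta_{\rm eb}(t,\tau)$,*

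$$E_{\theta_0}\Pi\big(w\notin[w_0/M,Mw_0]\mid Y\big)\le\epsilon^s+o(1).$$

(iii) *For the same $\theta_0$ as in* (ii),

$$E_{\theta_0}\sup_{y\in\mathbb R^n}\Pi\big(\|X\theta-y\|<r/M\mid Y\big)+E_{\theta_0}\sup_{u\in\mathbb R^p}\Pi\big(\|\theta-u\|<r/M\mid Y\big)\le\epsilon^s+o(1).$$

Part (i) shows that the oracle rate is attained without a complexity penalty in the hyperprior. Part (iii) shows that the posterior cannot concentrate faster than this rate around any point, even a data-dependent one.

### 2.4. Uncertainty quantification

Fix $\alpha\in(0,1)$. Let $\hat\mu=\mathrm E(X\theta\mid Y)$, and let $\hat\theta$ be the coordinatewise posterior median. Let $\hat\rho$ and $\tilde\rho$ be the smallest radii such that

$$\Pi\big(X\theta\in B(\hat\mu,\hat\rho)\mid Y\big)\ge1-\alpha,\qquad\Pi\big(\theta\in B(\hat\theta,\tilde\rho)\mid Y\big)\ge1-\alpha.$$

**Theorem 2** (Coverage and oracle size). *Assume* (P1), (P2) *and* (D), *and let $\tau\ge\tau_0$. For all $t\ge0$ and $\epsilon\in(0,1)$ there is a constant $L$ such that*

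$$P_{\theta_0}\big(X\theta_0\notin B(\hat\mu,L\hat\rho)\big)\le\epsilon^s+o(1),\qquad\theta_0\in\Theta\cap\Theta_{\rm eb}(t,\tau),$$

$$P_{\theta_0}\big(\hat\rho>Lr(\theta_0)\big)\le\epsilon^s+o(1),\qquad\theta_0\in\Theta.$$

*The same holds for a credible ball for $X\theta$ of smallest radius. If $\theta_0$ has at most $d/2$ nonzero coordinates, both relations also hold with $(\theta_0,\hat\theta,\tilde\rho)$ in place of $(X\theta_0,\hat\mu,\hat\rho)$.*

**Remark 1.** If $s\to\infty$, however slowly, one fixed $L$ gives coverage tending to one. The theorem also applies when $s$ is bounded.

**Remark 2.** The radius $\tilde\rho$ is a posterior quantile. By comparison, the radius of the coefficient ball in Corollary 4 of [2] involves a compatibility constant evaluated at a multiple of the unknown sparsity.

### 2.5. Coverage versus selection

Priors for sparse regression are often designed so that the posterior selects the true model when the signals are strong. The next result shows that this aim conflicts with the conclusion of Theorem 2. It uses none of (P1), (P2) and (D).

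**Theorem 3** (Necessity of spurious mass). *Consider any sequence of designs, priors and parameters $\theta_0$. Let $S$ be the support of $\theta_0$, and put $k=|S|\ge1$ and $r^2=\operatorname{pen}(k)$. Suppose that*

$$p/k\to\infty,\qquad r^4=o(\operatorname{rank}X),\qquad\min_{|I|<k}\|(\mathrm I-H_I)X\theta_0\|/r\to\infty.$$

*Suppose also that, for a constant $M$ and a sequence $\gamma\to0$,*

$$E_{\theta_0}\Pi\big(\|X\theta-X\theta_0\|\le Mr,\ \|(\mathrm I-H_S)X\theta\|\le\gamma r\mid Y\big)\to1. \tag{2.1}$$

*Let $B(\check\mu,\check\rho)$ be a $(1-\alpha)$-credible ball for $X\theta$ of smallest radius. Then, for all fixed $t,\tau,L>0$,*

$$\inf_{\theta_1\in\Theta_{\rm eb}(t,\tau)}P_{\theta_1}\big(X\theta_1\in B(\check\mu,L\check\rho)\big)\to0.$$

Condition (2.1) holds whenever the posterior contracts at the oracle rate and gives the true model probability tending to one. Thus selection consistency along a single such sequence of strong signals rules out coverage over the EBR class.

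## 3. Discussions and extensions

*Random predictors.* Suppose that the rows of the design are independent copies of a sub-Gaussian vector whose covariance has eigenvalues bounded away from zero and infinity. After the columns are normalized, (D) holds with probability tending to one for $d$ of order $\min(n/\log p,p^{1-\delta})$; see Rudelson and Zhou [18]. Theorems 1 and 2 then apply conditionally on $X$. The sparsity requirement in $\Theta$ is met by $k$-sparse parameters with $k\le p^{1-2\delta}$ and $k\log^9p\le cn$. In particular, $p$ may grow faster than any power of $n$.

*EBR condition.* As in [2], the threshold $\tau_0$ does not depend on $t$. Suppose that $\theta_0$ has $k\le d/2$ nonzero coordinates, and that a fixed fraction of them exceed a sufficiently large multiple of $\sqrt{\log p}$. By (D), the $\tau$-oracle has size at least a fixed multiple of $k$, and its squared bias is at most $\tau\operatorname{pen}(k)$. Hence EBR holds with bounded $t$. The remaining nonzero coefficients may have any size, including that of the detection threshold.

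*Limitations.* The results of [2] hold for every design, and Theorems 1 and 2 do not. Some restriction is unavoidable for these priors.

**Proposition 1.** *For priors satisfying* (P1) *and* (P2), *there are designs with unit columns and $1$-sparse parameters, belonging to $\Theta_{\rm eb}(0,\tau)$ for all $\tau$, at which the coverage of $B(\check\mu,L\check\rho)$ tends to zero for every fixed $L$.*

We have not optimized the power of $\log p$ in the definition of $\Theta$. The proof gives no practical value of $L$, and we do not treat an unknown noise level.

*Relation to the literature.* For $X=\mathrm I$, the role of the scale $w_0$ is known from van der Pas et al. [21, 22], and [7] gives the corresponding coverage theory for empirical Bayes spike-and-slab priors. Those papers allow denser parameters than we do. The hierarchical coverage theorem of [22] requires an effective sparsity of at least logarithmic order, which Theorem 2 does not.

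In regression, the contraction theorems of Castillo et al. [6] and Gao et al. [8] use priors that charge a multiple of the logarithmic complexity for each predictor. Song and Liang [19] impose a similar requirement on continuous shrinkage priors. A flat hyperprior gives no such penalty. Coverage obtained from a Gaussian approximation on the true model, as in [6, 19] and Li and Lu [12], relies on recovering that model. Han [10] studies the risk of global–local priors in nearly orthogonal regression, with the global scale calibrated by an oracle. We know of no earlier coverage theorem under EBR for the unmodified hierarchical priors with a nonorthogonal design.

Several ingredients below are standard. The preliminary localization uses prior mass and testing bounds [Ghosal and van der Vaart [9]]. Lemma 5 uses the mean-field variational bound, studied for regression by Mukherjee and Sen [14]. The use of EBR adapts Lemma 2 of [2], and the perturbation in Theorem 3 follows the classical lower bounds [13, 1]. The new step is the factorization in Sections 4.2 and 4.3.

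## 4. Proofs

In Sections 4.1–4.4 we fix $\theta_0\in\Theta$ and write $\mu=X\theta_0$, $P=P_{\theta_0}$ and $E=E_{\theta_0}$. Constants $c,C>0$ depend only on $\Lambda,\phi,\delta$ and may change between lines. We take $p$ sufficiently large, and use repeatedly that

$$s\ell^8\le d\le p^{1-\delta}. \tag{4.1}$$

### 4.1. Preliminaries

If $\operatorname{pen}(k)\le r^2$, then $k\le d$ and $\delta k\ell\le\operatorname{pen}(k)\le2k\ell$. In particular, $|I_o|\le s/\delta$. Let $\theta^*$ be supported on $I_o$ with $X\theta^*=H_{I_o}\mu$, so that $\|X\theta^*-\mu\|^2\le s\ell$.

Define

$$R(\theta)=e^{\langle Z,X\theta-\mu\rangle-\|X\theta-\mu\|^2/2},\qquad R_0(\xi)=e^{\langle Z,X\xi\rangle-\|X\xi\|^2/2},\qquad D=\int R\,d\Pi.$$

The posterior is $R\,d\Pi/D$, and

$$R(\beta+\xi)=R(\beta)R_0(\xi)e^{\langle\mu-X\beta,X\xi\rangle}. \tag{4.2}$$

Let $z=X'Z$ and $\mathcal E_0=\{\|z\|_\infty\le2\sqrt\ell\}$, so that $P(\mathcal E_0)\ge1-2/p$. With $Q(y)=P(\|X'(y+Z)\|_\infty\le2\sqrt\ell)$, a change of measure gives

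$$E[R(\theta)1_{\mathcal E_0}]=Q(X\theta-\mu),\qquad E[R_0(\xi)1_{\mathcal E_0}]=Q(X\xi). \tag{4.3}$$

*Consequences of* (D). For $v\in\mathbb R^n$, let $T(v)$ consist of the $d$ indices with the largest $|X_j'v|$, with ties broken by index. Then

$$\sum_{j\in T(v)}(X_j'v)^2\le\phi\|v\|^2,\qquad\max_{j\notin T(v)}|X_j'v|\le\sqrt{\phi/d}\,\|v\|. \tag{4.4}$$

As in Candès et al. [4], split $u\in\mathbb R^p$ into blocks of $d$ coordinates in decreasing order of magnitude. The norms of all blocks but the first sum to at most $\|u\|_1/\sqrt d$. Hence

$$\|Xu\|\le\sqrt\phi\Big(\|u\|+\frac{\|u\|_1}{\sqrt d}\Big),\qquad\|u\|\le\sqrt\phi\,\|Xu\|+(1+\phi)\frac{\|u\|_1}{\sqrt d}. \tag{4.5}$$

*Consequences of* (P1). Integration gives

$$G_w(|a|>x)\le\frac{2\Lambda w}x,\qquad\int_{|a|\le x}a^2dG_w\le2\Lambda wx,\qquad G_w(|a|>x)\ge\frac1\Lambda\min\Big(1,\frac wx\Big), \tag{4.6}$$

where the first two bounds hold for $x>0$ and the last for $x\ge1$. Put

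$$m=\frac{pw}{\sqrt\ell}=\frac{sw}{w_0},\qquad\Psi(\theta)=\sum_j\min(\theta_j^2,\ell),\qquad\Psi_1(\theta)=\sum_j\min(|\theta_j|,\sqrt\ell).$$

Integrating the first bound in (4.6) shows that $\int\Psi\,d\Pi_w\le4\Lambda m\ell$ and $\int\Psi_1d\Pi_w\le1+4\Lambda m\ell^{3/2}$. For the latter, the tail probability is bounded by one when $x\le1/p$. Since $e^x\le1+2x$ on $[0,1]$, for $0<\lambda\le1$ we obtain

$$\int e^{\lambda\Psi/\ell}d\Pi_w\le e^{8\Lambda\lambda m},\qquad\int e^{\Psi_1/\sqrt\ell}d\Pi_w\le e^{2+8\Lambda m\ell}. \tag{4.7}$$

We also use the variational inequality

$$\log\int e^f\,d\pi\ge\int f\,d\pi'-\mathrm{KL}(\pi',\pi). \tag{4.8}$$

If $\pi'$ is a product measure with mean $\bar u$, the unit length of the columns gives $\int\|Xu\|^2d\pi'=\|X\bar u\|^2+\sum_j\operatorname{Var}_{\pi'}(u_j)$.

**Lemma 1.** *There is $C_0=C_0(\Lambda)$ such that $D\ge R(b)e^{-C_0(k+1)\ell}$ for every $Y$ and every $k$-sparse $b$ with $\|b\|_\infty\le p^{\Lambda+1}$. Condition* (D) *is not needed.*

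*Proof.* The interval $w\in[1/p,2/p]$ has prior mass at least $p^{-\Lambda-1}$. For such $w$, apply (4.8) with $\pi=\Pi_w$, $f=\log R$ and the following product measure. On the support of $b$, take the uniform law on $[b_j-1,b_j+1]$. By (P1) and monotonicity, $g_w\ge p^{-C}$ on this interval, so the divergence is at most $C\ell$ per coordinate. Elsewhere, take $G_w$ conditioned on $[-1,1]$, whose divergence and variance are $O(1/p)$ by (4.6). The product measure has mean $b$ and total variance at most $k+C$, which proves the claim. ∎

Taking $b=\theta^*$, and noting that $R(\theta^*)\ge e^{-2s\ell}$ with probability $1-o(1)$, we find $C_1$ such that

$$P(D\ge e^{-C_1s\ell})=1-o(1). \tag{4.9}$$

The next lemma shows how the likelihood penalizes a large global parameter.

**Lemma 2.** *For all $y\in\mathbb R^n$ and all $w$, $\int Q(X\theta-y)\,d\Pi_w(\theta)\le2e^{-c\min(m,d)}$.*

*Proof.* Let $x=4e\phi\Lambda^2\sqrt\ell$ and $q=G_w(|a|>x)$. By (4.6), $pq\ge c\min(m,d)$. Except with probability $e^{-pq/8}$, at least $k=\lceil\min(pq/2,d)\rceil$ coordinates exceed $x$ in absolute value. Let $U$ consist of the first $k$ of them.

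Condition on $Z$, on the set of coordinates exceeding $x$, and on $\theta_{U^c}$. Monotonicity and (P1) give $g_w(x)\le(\Lambda/x)\min(1,w/x)$. Thus the coordinates of $\theta_U$ are conditionally independent, with densities at most $\Lambda^2/x$.

The event $\|X'(X\theta-y+Z)\|_\infty\le2\sqrt\ell$ confines $X_U'X_U\theta_U$ to a fixed cube of side $4\sqrt\ell$. Since $\det(X_U'X_U)\ge\phi^{-k}$, its conditional probability is at most $(4\phi\Lambda^2\sqrt\ell/x)^k=e^{-k}$. ∎

### 4.2. The skeleton of a parameter

Put $\eta=p^{-\delta/4}$. Given $\theta\in\mathbb R^p$, start from $O_0=I_o$ and define recursively

$$\beta^{(i)}_j=\theta_j1\{j\in O_i,\ |\theta_j|>\eta\},\qquad O_{i+1}=O_i\cup T(\mu-X\beta^{(i)}).$$

Stop at the first $i\ge1$ with $\|\beta^{(i)}-\beta^{(i-1)}\|^2\le s/\ell^3$, or at $i=\lceil\ell^6\rceil$ if that comes first. Denote the final set by $O$ and the final vector by $\beta$. We call $\beta$ the *skeleton* of $\theta$, write $J$ for its support, and put $\xi=\theta-\beta$. The construction does not involve $Z$.

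The recursion uses only the values $\theta_j1\{|\theta_j|>\eta\}$ for $j\in O$. Running it on $\beta$ therefore reproduces the same sets, so $O$ is a function of $\beta$. The vectors with a given skeleton $b$ are exactly those with $\theta_J=b_J$ and $|\theta_j|\le\eta$ on $O\setminus J$. Consequently, under $\Pi_w$, the law of $\beta$ on the set of skeletons is

$$\pi_w(db)=G_w([-\eta,\eta])^{|O\setminus J|}\prod_{j\in J}g_w(b_j)\,db_j. \tag{4.10}$$

Given $\beta=b$, the coordinates of $\xi$ are independent. They vanish on $J$ and have law $G_w$ outside $O$. On $O\setminus J$ they have law $G_w^\circ$, which is $G_w$ conditioned on $[-\eta,\eta]$. We write $\mathrm E_w(\cdot\mid b)$ for this conditional prior expectation.

We always have $|O|\le N:=\lceil2\ell^6p^{1-\delta}\rceil$. If $m\le Ks\ell$ for a fixed $K$, then $q=G_w(|a|>\eta)$ satisfies $q\le1/2$ and $Nq\le sp^{-\delta/2}$. Each newly inspected coordinate is a fresh draw from $G_w$, so $|J|$ is dominated by a binomial $(N,q)$ variable. For these $w$ it follows that

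$$G_w([-\eta,\eta])^N\ge e^{-s},\qquad\Pi_w(|J|\ge k)\le p^{-\delta k/2}\quad(k\ge3s). \tag{4.11}$$

**Lemma 3.** *There is a constant $K$ such that the set $\mathcal G$ of all $(w,\theta)$ satisfying*

$$m\le Ks\ell,\qquad\Psi(\theta)\le Ks\ell^2,\qquad|J|\le Ks,$$

$$\|\theta-\theta^*\|^2\le K(s\ell+\Psi(\theta)),\qquad\|\theta-\theta^*\|_1\le Ks\ell^{5/2}$$

*has $P(\Pi(\mathcal G^c\mid Y)\le p^{-2})=1-o(1)$.*

*Proof.* By (4.3), (4.9) and Markov's inequality, we may discard finitely many sets over each of which the prior integral of $Q(X\theta-\mu)$ is at most $e^{-(C_1+3)s\ell}$.

Lemma 2 allows us to discard $m>Cs\ell$. By (4.7) and (4.11), with a larger $C$, we may then discard the sets where $\Psi>Cs\ell^2$, $\Psi_1>Cs\ell^{5/2}$ or $|J|>Cs$.

For a remaining $\theta$, let $U=I_o\cup\{j:|\theta_j|>\sqrt\ell\}$. Then $|U|\le s/\delta+\Psi/\ell\le d$. Put $y=X_U'(X\theta-\mu)$. If $\|y\|>2\sqrt{\ell|U|}+A\sqrt{s\ell}$, then

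$$Q(X\theta-\mu)\le P\big(\langle y/\|y\|,X_U'Z\rangle\le-A\sqrt{s\ell}\big)\le e^{-A^2s\ell/(2\phi)}.$$

For a large constant $A$ we may discard these $\theta$ too. For those left, $\|y\|^2\le C(s\ell+\Psi)$.

Outside $U$ we have $\theta_j^*=0$, $\|\theta_{U^c}\|^2\le\Psi$ and $\|\theta_{U^c}\|_1\le\Psi_1$. Hence $\|X_{U^c}\theta_{U^c}\|^2\le C(s\ell+\Psi)$ by (4.5) and (4.1). The identity

$$X_U'X_U(\theta-\theta^*)_U=y-X_U'\big(X_{U^c}\theta_{U^c}+X\theta^*-\mu\big)$$

and (D) give the required Euclidean bound. Finally, $\|\theta-\theta^*\|_1\le\sqrt{|U|}\,\|\theta-\theta^*\|+\Psi_1\le Cs\ell^{5/2}$. ∎

**Lemma 4.** *There is a constant $C_2$ such that, on $\mathcal G$,*

$$\|\xi\|_1\le C_2s\ell^{5/2},\qquad\|\mu-X\beta\|\le C_2\sqrt s\,\ell,\qquad|\langle\mu-X\beta,X\xi\rangle|\le s.$$

*Proof.* Both $|\xi_j|$ and $|\beta_j^{(i)}-\theta_j^*|$ are at most $|\theta_j-\theta_j^*|+\eta1\{j\in I_o\}$. The vectors $\xi$ and $\beta^{(i)}-\theta^*$ therefore have Euclidean norm $O(\sqrt s\,\ell)$ and $\ell_1$-norm $O(s\ell^{5/2})$. By (4.5), $\|X\xi\|$ and all $\|\mu-X\beta^{(i)}\|$ are $O(\sqrt s\,\ell)$. This proves the first two claims.

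The increments $\beta^{(i)}-\beta^{(i-1)}$ are restrictions of $\theta$ to disjoint subsets of $I_o^c$, so their squared norms sum to $O(s\ell^2)$. It is thus impossible for $\lceil\ell^6\rceil$ of these squared norms to exceed $s/\ell^3$. Hence the last increment $\Delta$ satisfies $\|\Delta\|^2\le s/\ell^3$. It is also $d$-sparse.

Let $v=\mu-X(\beta-\Delta)$. Since $T(v)\subset O$, we have $|\xi_j|\le\eta$ on $T(v)$, and so $\|\xi_{T(v)}\|^2\le\eta\|\xi\|_1$. By (4.4) and (4.1),

$$|\langle\mu-X\beta,X\xi\rangle|\le\|X\Delta\|\,\|X\xi\|+\sqrt\phi\,\|v\|\Big(\sqrt{\eta\|\xi\|_1}+\frac{\|\xi\|_1}{\sqrt d}\Big)\le\frac{Cs}{\sqrt\ell}.\qquad∎$$

### 4.3. Factorization of the posterior

Let $\mathcal B$ be the set of skeletons $b$ with $|J|\le Ks$ and $\|\mu-Xb\|\le C_2\sqrt s\,\ell$. We first show that integrating over $\xi$ costs at most a factor $e^{Cs}$, uniformly in $b$.

**Lemma 5.** *With probability $1-o(1)$, there is a set $W\subset[w_0,2w_0]$ of Lebesgue measure at least $w_0/2$ such that*

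$$\mathrm E_w\big(R(b+\xi)\mid b\big)\ge e^{-Cs}R(b)\qquad\text{for all }w\in W,\ b\in\mathcal B.$$

*Proof.* Fix $w\in[w_0,2w_0]$. Put $a_0=\delta\sqrt\ell/20$ and

$$f(x)=\int_{|a|\le a_0}e^{ax-a^2/2}dG_w(a)=\int_{|a|\le a_0}\cosh(ax)e^{-a^2/2}dG_w(a).$$

For $|a|\le a_0$ and $|x|\le2\sqrt\ell$ we have $e^{|ax|}\le p^{\delta/10}$. We use (4.6), together with $\cosh u-1\le u^2e^{|u|}$ and $|\sinh u|\le|u|e^{|u|}$. On $\mathcal E_0$, the numbers $y_j=f(z_j)-1$ then satisfy

$$\max_j\big(|y_j|+|f'(z_j)|\big)\le wp^{\delta/8},\qquad\sum_j\big(y_j^2+f'(z_j)^2\big)\le sp^{-\delta/2}. \tag{4.12}$$

Next, $E\sum_jy_j=-pG_w(|a|>a_0)\ge-Cs$. Writing $\rho_{ij}=X_i'X_j$, we have

$$\operatorname{Cov}(y_i,y_j)=\iint_{|a|,|a'|\le a_0}\big(\cosh(aa'\rho_{ij})-1\big)\,dG_w\,dG_w\le Cw^2\ell\,\rho_{ij}^2e^{a_0^2|\rho_{ij}|}.$$

Apply (4.4) with $v=X_i$. On $T(X_i)$ use $e^{a_0^2}\le p^\delta\le p/d$, and outside it use $a_0^2|\rho_{ij}|\le1$. This gives $\sum_j\rho_{ij}^2e^{a_0^2|\rho_{ij}|}\le Cp/d$. Hence $\operatorname{Var}(\sum_jy_j)\le Cs^2\ell^2/d=o(s^2)$.

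Also, $E\sum_j|f'(z_j)|\le\int\Psi_1d\Pi_w\le Cs\ell^{3/2}$. Therefore

$$\sum_jy_j\ge-Cs,\qquad\sum_j|f'(z_j)|\le s\ell^2 \tag{4.13}$$

with probability $1-o(1)$, uniformly in $w$. Let $W$ be the set of $w\in[w_0,2w_0]$ for which (4.13) holds. By Fubini's theorem and Markov's inequality, it has measure at least $w_0/2$ with probability $1-o(1)$.

Now work on $\mathcal E_0$. Take $w\in W$ and $b\in\mathcal B$, and put $v=\mu-Xb$. Apply (4.8) to the conditional law of $\xi$. Leave the coordinates in $O$ unchanged, and give each coordinate $j\notin O$ the law

$$1\{|a|\le a_0\}\,e^{az_j-a^2/2}\,dG_w(a)/f(z_j).$$

The resulting mean $\bar\xi$ vanishes on $O$ and equals $f'(z_j)/f(z_j)$ elsewhere. The coordinates in $O$ have total variance at most $CNw\eta=o(s)$. Thus

$$\log\frac{\mathrm E_w(R(b+\xi)\mid b)}{R(b)}\ge\sum_{j\notin O}\log f(z_j)+\langle v,X\bar\xi\rangle-\frac12\|X\bar\xi\|^2-o(s).$$

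By (4.12) and (4.13), the sum is at least $\sum_jy_j-\sum_jy_j^2-Nwp^{\delta/8}\ge-Cs$. The same bounds and (4.5) give $\|X\bar\xi\|\le C\sqrt s/\ell^2$. Since $\|v\|\le C_2\sqrt s\,\ell$, the other terms are $o(s)$. ∎

Let $H$ be the projection onto the column space of $X$. Let $\mathcal E$ be the intersection of $\mathcal E_0$, $\{\|HZ\|^2\le2p\}$, and the events in (4.9), Lemma 3 and Lemma 5. Then $P(\mathcal E)=1-o(1)$.

The following lemma transfers prior bounds for $\xi$ to the posterior at a cost of $e^{Cs}$.

**Lemma 6.** *Let $F(w,\xi)\ge0$ be a nonrandom measurable function that depends on $\xi$ only through $(\xi_j1\{|\xi_j|>\eta\})_{j\le p}$. For a constant $c_1>0$ and every $k\ge0$,*

$$E\Big[1_{\mathcal E}\,\mathrm E\big(F1_{\mathcal G}1\{|J|\ge k\}\mid Y\big)\Big]\le e^{Cs}\int_0^{K\ell}(x^k\vee x^{Ks})\,e^{-c_1sx}\Big(\int F(xw_0,u)^2d\Pi_{xw_0}(u)\Big)^{1/2}dx.$$

*Proof.* Put $\Xi_w(F)=\int F(w,u)R_0(u)\,d\Pi_w(u)$. Fix $w\le K\ell w_0$ and $b\in\mathcal B$. Let $\zeta$ be independent of $\xi$, vanish outside $J$, and have independent $G_w^\circ$ coordinates on $J$. By symmetry and Jensen's inequality,

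$$\mathrm E_\zeta R_0(\xi+\zeta)\ge e^{-|J|\eta^2/2}R_0(\xi)\ge e^{-s}R_0(\xi).$$

Adding $\zeta$ does not change $F$. The law of $\xi+\zeta$ is $\Pi_w$ conditioned on $\{|u_j|\le\eta,\ j\in O\}$, an event of probability at least $e^{-s}$ by (4.11). Together with (4.2) and Lemma 4, this yields

$$\mathrm E_w\big(F1_{\mathcal G}R(b+\xi)\mid b\big)\le e^{3s}R(b)\,\Xi_w(F). \tag{4.14}$$

The last factor does not depend on $b$.

Define a measure on $\mathcal B$ by $\nu(db)=\prod_{j\in J}w_0g(b_j)\,db_j$, and put $A=\int_{\mathcal B}R\,d\nu<\infty$. By (4.10) and (P1),

$$\pi_w(db)\le(\Lambda w/w_0)^{|J|}\nu(db).$$

For $w\in[w_0,2w_0]$ we have $w\le\eta$, so (4.11) and (P1) also give $\pi_w\ge e^{-Cs}\nu$ on $\mathcal B$. Lemma 5 now shows that, on $\mathcal E$,

$$D\ge e^{-Cs}h_0w_0A.$$

Skeletons of points of $\mathcal G$ belong to $\mathcal B$. Hence (4.14) and (P2) give

$$\int F1_{\mathcal G}1\{|J|\ge k\}R\,d\Pi\le e^{Cs}h_0w_0A\int_0^{K\ell}(x^k\vee x^{Ks})\,\Xi_{xw_0}(F)\,dx.$$

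If $A=0$, the left side vanishes. Otherwise $h_0w_0A$ cancels on division by $D$. Finally, (4.3), the Cauchy–Schwarz inequality and Lemma 2 with $y=0$ give

$$E[1_{\mathcal E_0}\Xi_w(F)]\le\sqrt2\,e^{-c_1m}\Big(\int F^2d\Pi_w\Big)^{1/2},$$

where $w=xw_0$ and $m=sx\le d$. ∎

Since $x^Ke^{-c_1x/4}$ is bounded and $s\ge1$, we also have

$$\int_0^\infty(1\vee x^{Ks})e^{-c_1sx/2}dx\le e^{Cs}. \tag{4.15}$$

### 4.4. Proofs of Theorems 1 and 2

Constant multiples of $\epsilon^s$ can be absorbed by decreasing $\epsilon$, because $s\ge1$. We do this without comment.

**Proof of Theorem 1.** *Step 1: contraction.* Let

$$V=m+\ell^{-1}\sum_j\min(\xi_j^2,\ell)1\{|\xi_j|>\eta\}.$$

Choose $\lambda\in(0,1/2]$ with $(8\Lambda+1)\lambda\le c_1/2$. Apply Lemma 6 with $F=e^{\lambda V}$ and $k=0$. By (4.7) and (4.15),

$$E\big[1_{\mathcal E}\,\mathrm E(e^{\lambda V}1_{\mathcal G}\mid Y)\big]\le e^{Cs}. \tag{4.16}$$

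On $\mathcal G$ we have $\Psi(\theta)\le\ell|J|+\ell V+\eta\|\xi\|_1\le C\ell(s+V)$. The definition of $\mathcal G$ and (4.5) then give

$$\|\theta-\theta^*\|^2+\|X\theta-\mu\|^2\le C\ell(s+V). \tag{4.17}$$

By Jensen's inequality, $\lambda\,\mathrm E(V1_{\mathcal G}\mid Y)\le\log\big(1+\mathrm E(e^{\lambda V}1_{\mathcal G}\mid Y)\big)$. Applying Markov's inequality to (4.16), we find $M=M(\epsilon)$ such that

$$\mathrm E\big((\|\theta-\theta^*\|^2+\|X\theta-\mu\|^2)1_{\mathcal G}\mid Y\big)\le Ms\ell \tag{4.18}$$

with probability at least $1-\epsilon^s-o(1)$.

It remains to treat $\mathcal G^c$. On $\mathcal E$,

$$\mathrm E\big(e^{\|HY-X\theta\|^2/2}\mid Y\big)=e^{\|HZ\|^2/2}/D\le e^{2p}.$$

Hence $\mathrm E(\|X\theta-\mu\|^4\mid Y)\le Cp^2$. Since $\Pi(\mathcal G^c\mid Y)\le p^{-2}$, the Cauchy–Schwarz inequality bounds the contribution of $\mathcal G^c$ to the second moment by a constant. This proves (i).

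*Step 2: under EBR the skeleton is large.* Put $\tau_0=8(3C_0+4\phi+1)/\delta$. Let $\tau\ge\tau_0$, $I=I_o^\tau(\theta_0)$ and $k=|I|$. We have $\tau\operatorname{pen}(k)\le r_\tau^2(I_o,\theta_0)\le\tau r^2$, and EBR gives $r^2\le(1+t)\operatorname{pen}(k)$. Thus

$$\frac s{2(1+t)}\le k\le\frac s\delta.$$

Let $k_*=k/4$ if $k\ge4$, and $k_*=0$ otherwise. We claim that

$$E\big[1_{\mathcal E}\,\Pi(\mathcal G,\ |J|<k_*\mid Y)\big]=o(1). \tag{4.19}$$

We may assume $k\ge4$. A vector $b$ with fewer than $k/4$ nonzero coordinates is supported in a set $J'$ of size $\lfloor k/4\rfloor\ge1$, and $\operatorname{pen}(|J'|)\le\operatorname{pen}(k)/2$. Put $U=I\cup J'$. By the optimality of $I$,

$$\|(H_U-H_{J'})\mu\|^2\ge\|(\mathrm I-H_{J'})\mu\|^2-\|(\mathrm I-H_I)\mu\|^2\ge\tau\delta k\ell/2.$$

On $\mathcal E_0$ we have $\|H_UZ\|^2\le8\phi k\ell$, and hence $\|(H_U-H_{J'})Y\|^2\ge(\tau\delta/4-8\phi)k\ell$.

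The least squares estimate $\hat b$ on $U$ has norm at most $p^{\Lambda+1}$, so Lemma 1 applies to it. Therefore

$$R(b)\le R(\hat b)\,e^{-\|(H_U-H_{J'})Y\|^2/2}\le De^{(3C_0+4\phi-\tau\delta/8)k\ell}\le De^{-k\ell}.$$

Insert this into (4.14) with $F=1$, and integrate over $b$ and $w$. Since $E\,\Xi_w(1)=1$, the left side of (4.19) is at most $e^{3s-k\ell}=o(1)$.

*Step 3: the global parameter.* For $x_0<1$, apply Lemma 6 with $F=1\{w<x_0w_0\}$ and $k_*$ in place of $k$. We may take $K\ge1/\delta$, so that $k_*\le Ks$. Since $k_*+1\ge s/(8(1+t))$, the resulting bound is at most

$$e^{Cs}x_0^{k_*+1}\le\epsilon^s$$

for a sufficiently small $x_0=x_0(t,\epsilon)$. Together with (4.19), this controls $w<x_0w_0$. Markov's inequality and (4.16) control $w>Mw_0$, because $V\ge m$. This proves (ii).

*Step 4: a posterior draw has many large coordinates.* By (4.16) and (4.17), there is $M_1=M_1(\epsilon)$ such that

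$$\|\theta-\theta^*\|^2+\|X\theta-\mu\|^2\le M_1s\ell \tag{4.20}$$

fails with expected posterior probability at most $\epsilon^s+o(1)$.

Put $M_2=M_1+C_1+1$. For $\theta$ satisfying (4.20), we have $ER(\theta)^2\le e^{M_1s\ell}$. The set where (4.20) holds but $R(\theta)>e^{M_2s\ell}$ therefore has expected posterior probability at most $e^{-s\ell}$ on $\mathcal E$.

Put $M_3=2(M_2+C_1+2)/\delta$. For a constant $\kappa>0$, let $n_\kappa(u)$ be the number of $j$ with $|u_j|>\kappa\sqrt\ell$. If $w\ge x_0w_0$, then under $\Pi_w$ this number is binomial with mean at least $x_0s/(\Lambda\kappa)$, by (4.6). For small $\kappa$ it follows that

$$\Pi_w(n_\kappa<M_3s)\le e^{-x_0s/(8\Lambda\kappa)}.$$

Apply Lemma 6 with $F=1\{w\ge x_0w_0,\ n_\kappa(\xi)<M_3s\}$ and $k=0$. By (4.15), we can fix $\kappa$ so small that the bound is at most $\epsilon^s$.

Let $\mathcal A$ be the set of $(w,\theta)\in\mathcal G$ that satisfy (4.20), $R(\theta)\le e^{M_2s\ell}$ and $n_\kappa(\theta)\ge M_3s$. Since $n_\kappa(\theta)\ge n_\kappa(\xi)$, we have shown that

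$$E\,\Pi(\mathcal A^c\mid Y)\le3\epsilon^s+o(1). \tag{4.21}$$

*Step 5: small balls have small posterior mass.* Put $\rho^2=M_3\kappa^2s\ell/8$. Fix any $(w',\theta')\in\mathcal A$, and let $U=\{j:|\theta_j'|>\kappa\sqrt\ell/2\}$. By (4.20), $|U|\le s/\delta+4M_1s/\kappa^2$, so $2^{|U|}\le e^{s\ell}$ for large $p$.

Suppose that $(w,\theta)\in\mathcal A$ and $\|\theta-\theta'\|\le\rho$. At most $4\rho^2/(\kappa^2\ell)=M_3s/2$ coordinates of $\theta$ outside $U$ exceed $\kappa\sqrt\ell$ in absolute value. Hence at least $M_3s/2$ coordinates in $U$ do.

For $m\le Ks\ell$, (4.6) and (4.1) give $G_w(|a|>\kappa\sqrt\ell)\le p^{-\delta}$. The event just described thus has prior probability at most $2^{|U|}p^{-\delta M_3s/2}$. On $\mathcal E$ we conclude that

$$\Pi\big(\mathcal A,\ \|\theta-\theta'\|\le\rho\mid Y\big)\le e^{(M_2+C_1+1-\delta M_3/2)s\ell}=e^{-s\ell}, \tag{4.22}$$

simultaneously for all $(w',\theta')\in\mathcal A$.

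Any ball of radius $\rho/2$ in $\mathbb R^p$ therefore has posterior probability at most $\Pi(\mathcal A^c\mid Y)+1/p$. If two points of $\mathcal A$ satisfy $\|X(\theta-\theta')\|\le\rho/(2\sqrt\phi)$, then (4.5) gives

$$\|\theta-\theta'\|\le\rho/2+Cs\ell^{5/2}/\sqrt d\le\rho.$$

So the same bound holds for balls for $X\theta$ of radius $\rho/(4\sqrt\phi)$. As $\rho$ is a constant multiple of $r$, (4.21) proves (iii). ∎

**Proof of Theorem 2.** By Theorem 1(i) and the inequalities of Jensen and Markov, $\|\hat\mu-\mu\|^2\le Mr^2$ and $\hat\rho^2\le Mr^2/\alpha$ with probability at least $1-\epsilon^s-o(1)$. This proves the size relation.

Under EBR, Theorem 1(iii) and Markov's inequality show that every ball of posterior probability at least $1-\alpha$ has radius at least $r/M$, except with probability $\epsilon^s/(1-\alpha)+o(1)$. On both events, $\|\hat\mu-\mu\|\le M^{3/2}\hat\rho$, which proves coverage.

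A smallest credible ball has radius between $r/M$ and $\hat\rho$, where the upper bound does not need EBR. It meets $B(\mu,\sqrt{2M/(1-\alpha)}\,r)$, because the two posterior probabilities sum to more than one. Both relations follow for this ball too.

Finally, suppose that $\theta_0$ has at most $d/2$ nonzero coordinates. Then $\|\theta_0-\theta^*\|^2\le\phi r^2$ by (D). On $\mathcal E$, for each $j$, the event $\mathcal G\cap\{|\theta_j-\theta_j^*|\ge|\hat\theta_j-\theta_j^*|\}$ has posterior probability at least $1/4$. Therefore

$$\|\hat\theta-\theta^*\|^2\le4\,\mathrm E\big(\|\theta-\theta^*\|^21_{\mathcal G}\mid Y\big).$$

By (4.18) and Markov's inequality, both $\|\hat\theta-\theta_0\|$ and $\tilde\rho$ are at most a constant multiple of $r$. Theorem 1(iii) supplies the lower bound on $\tilde\rho$. ∎

### 4.5. Proofs of Theorem 3 and Proposition 1

**Lemma 7.** *Consider arbitrary priors, designs and true means $\mu$. Let $H_*$ be a nonrandom projection of rank $o(r^2)$. Suppose that, for a constant $M$ and a sequence $\gamma\to0$, the posterior probability of*

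$$\{\|X\theta-\mu\|\le Mr,\ \|(\mathrm I-H_*)(X\theta-\mu)\|\le\gamma r\}$$

*tends to one in probability. Then $\check\rho=o_P(r)$.*

*Proof.* Condition the prior on the displayed set. This changes the posterior by $o_P(1)$ in total variation. Under the conditioned prior, $y\mapsto\mathrm E(X\theta\mid Y=y)$ is smooth and bounded, with derivative $\operatorname{Cov}(X\theta\mid Y=y)$. Stein's identity gives

$$E\operatorname{tr}\operatorname{Cov}(H_*X\theta\mid Y)=E\big\langle H_*Z,\mathrm E(X\theta\mid Y)-\mu\big\rangle\le Mr\sqrt{\operatorname{rank}H_*}=o(r^2).$$

The orthogonal complement contributes at most $\gamma^2r^2$ to the posterior variance. Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 3.** Since $k=o(r^2)$, Lemma 7 with $H_*=H_S$ gives $\check\rho=o_P(r)$ under $\theta_0$.

Let $q=\operatorname{rank}X$ and $v=tr^2/(2q)$. Choose a random $\theta_1$ with $X\theta_1=\mu+u$, where $u\sim N(0,vH)$. The marginal law of $Y$ is then $N(\mu,\mathrm I+vH)$. Its Kullback–Leibler divergence from $N(\mu,\mathrm I)$ is at most $qv^2/4\to0$. Hence $\check\rho=o_P(r)$ under this marginal law as well.

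Given $Y$, the vector $u$ is Gaussian with covariance $v(1+v)^{-1}H$. By Anderson's inequality,

$$P\big(X\theta_1\in B(\check\mu,L\check\rho)\mid Y\big)\le P\Big(\frac v{1+v}\chi_q^2\le L^2\check\rho^2\,\Big|\,Y\Big),$$

with $\chi_q^2$ independent of $Y$. The right side tends to zero in probability, because $q\to\infty$, $v\to0$ and $qv=tr^2/2$. So the coverage averaged over $\theta_1$ tends to zero.

It remains to show that $\theta_1\in\Theta_{\rm eb}(t,\tau)$ with probability tending to one. With such probability $\|u\|^2\le tr^2$, and then $r_\tau^2(S,\theta_1)\le(t+\tau)r^2$. Every set of size less than $k$ eventually has a larger squared bias than this. Thus $I=I_o^\tau(\theta_1)$ has $|I|\ge k$. Comparing $I$ with $S$ gives

$$\|(\mathrm I-H_I)X\theta_1\|^2\le\|(\mathrm I-H_S)X\theta_1\|^2\le tr^2\le t\operatorname{pen}(|I|).\qquad∎$$

**Proof of Proposition 1.** Fix an integer $q>4(C_0+1)$ and take $n=q+1$. Let $X_1=e_1$. Divide the other columns into $q$ nearly equal groups, the $i$th consisting of copies of $e_{i+1}$. Let $\theta_0=(\sqrt\ell/4,0,\dots,0)$. Its oracle bias is zero for every $\tau$, and $r^2=\log(ep)$.

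Lemma 1 with $b=0$ shows that $\int e^{-\|Y-X\theta\|^2/2}d\Pi\ge p^{-C_0-1}$ with probability tending to one. The posterior therefore concentrates on $\|Y-X\theta\|^2\le2(C_0+2)\ell$. Since $n$ is fixed, Lemma 7 with $H_*=\mathrm I$ gives $\check\rho=o_P(\sqrt\ell)$.

Given $w$, the coordinates of $X\theta$ are independent. The Kolmogorov–Rogozin inequality [16] states that if each of $j$ independent variables puts mass at most $1-a$ on every unit interval, then their sum puts mass at most $C(ja)^{-1/2}$ on every unit interval. By symmetry and (4.6), we may take $a=\min(1,w)/(2\Lambda)$. Thus, for $w\ge p^{-1/2}$,

$$\int e^{-\|Y-X\theta\|^2/2}d\Pi_w=O(p^{-q/4}),$$

and these values of $w$ have vanishing posterior probability. For $w<p^{-1/2}$,

$$\Pi(|\theta_1|>1\mid w,Y)\le4\Lambda p^{-1/2}e^{(|Y_1|+1)^2/2}=o_P(1).$$

With probability tending to one, the smallest credible ball therefore contains a point whose first coordinate is at most one. Its radius is $o_P(\sqrt\ell)$, whereas the first coordinate of $X\theta_0$ is $\sqrt\ell/4$. The coverage of every fixed enlargement thus tends to zero. ∎

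## References

[1] Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32** 528–551.

[2] Belitser, E. and Ghosal, S. (2020). Empirical Bayes oracle uncertainty quantification for regression. *Ann. Statist.* **48** 3113–3137.

[3] Belitser, E. and Nurushev, N. (2020). Needles and straw in a haystack: Robust confidence for possibly sparse sequences. *Bernoulli* **26** 191–225.

[4] Candès, E. J., Romberg, J. K. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* **59** 1207–1223.

[5] Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* **97** 465–480.

[6] Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* **43** 1986–2018.

[7] Castillo, I. and Szabó, B. (2020). Spike and slab empirical Bayes sparse credible sets. *Bernoulli* **26** 127–158.

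[8] Gao, C., van der Vaart, A. W. and Zhou, H. H. (2020). A general framework for Bayes structured linear models. *Ann. Statist.* **48** 2848–2878.

[9] Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge Univ. Press.

[10] Han, D. (2026). Higher order risk comparisons of oracle calibrated global local priors. arXiv:2610.24352.

[11] Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* **32** 1594–1649.

[12] Li, H. and Lu, X. (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

[13] Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17** 1001–1008.

[14] Mukherjee, S. and Sen, S. (2022). Variational inference in high-dimensional linear regression. *J. Mach. Learn. Res.* **23**.

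[15] Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.* **41** 2852–2876.

[16] Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* **6** 94–97.

[17] Rousseau, J. and Szabó, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.* **48** 2155–2179.

[18] Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory* **59** 3434–3447.

[19] Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Sci. China Math.* **66** 409–442.

[20] Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* **43** 1391–1428.

[21] van der Pas, S., Szabó, B. and van der Vaart, A. (2017). Adaptive posterior contraction rates for the horseshoe. *Electron. J. Stat.* **11** 3196–3225.

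[22] van der Pas, S., Szabó, B. and van der Vaart, A. (2017). Uncertainty quantification for the horseshoe (with discussion). *Bayesian Anal.* **12** 1221–1274.

[23] Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36** 1567–1594.
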